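\documentclass[11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\F}{\mathbb F}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Ec}{E_{\mathrm c}}
\newcommand{\Epa}{E_{\mathrm{pa}}}
\newcommand{\Elin}{E_{\mathrm{lin}}}
\newcommand{\Er}{E_{\mathrm r}}
\newcommand{\Esp}{E_{\mathrm{sp}}}
\newcommand{\ketbra}[1]{\ket{#1}\!\bra{#1}}
\allowdisplaybreaks

\title{\large\bfseries Separating the exponents of channel coding and privacy
amplification\\ below the critical rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\renewcommand{\abstractname}{\vspace{-\baselineskip}}
\begin{abstract}
Renes derived the random coding bound for classical-quantum channels from a bound
on privacy amplification [arXiv:2407.11118]. The derivation rests on a duality
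between linear codes for a channel and linear extractors for a dual source. For
symmetric channels and rates above the critical rate, the best codes and the best
extractors have the same exponent even if nonlinear maps are allowed. Here I show
that at lower rates either task can be held close to the random coding bound while
the other does exponentially better. For every $\varepsilon>0$ there are symmetric
channels of arbitrarily large capacity $C$ such that, at all rates between
$\varepsilon C$ and $(1-\varepsilon)C$, no extractor for the dual source beats the
random coding exponent by more than $\varepsilon C$, although codes attain the
exponent $2^{\Omega(C)}$. A second family has the same property with codes and
extractors interchanged.

Both converses apply to arbitrary nonlinear schemes, at rates where the
sphere-packing bounds are infinite. In both families the bound obtained from
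duality is within $\varepsilon C$ of the best that linear maps can do. The
examples need input alphabets that grow with $C$. Two further examples separate
the zero-error capacity from the rate of perfect extraction, one in each direction.
\end{abstract}

\section{Introduction}
A classical-quantum (CQ) channel determines a dual source, in which an
eavesdropper has partial information about a uniformly random string. The decoding
error of a linear code for the channel equals the insecurity of a corresponding
linear extractor for the source~\cite{renes18}. Renes~\cite{renes24} used this
identity to turn Hayashi's privacy amplification bound~\cite{hayashi} into the
random coding bound for CQ channels. For a symmetric channel, let $\Ec(R)$ be the
best error exponent of codes of rate $R$, let $\Epa(R)$ be the best security
exponent of extractors of rate $R$, and let $\Elin(R)$ be the best exponent of
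linear schemes, which is common to the two tasks. Together with the converses of
Dalai~\cite{dalai} and of Li, Yao, and Hayashi~\cite{lyh}, the result is
\begin{equation}\label{eq:known}
\Er(R)\;\le\;\Elin(R)\;\le\;\Ec(R),\,\Epa(R)\;\le\;\Esp(R)\,,
\end{equation}
except possibly at the rate where $\Esp$ jumps to infinity. Here
$\Er(R)=\max_{s\in[0,1]}[E_0(s)-sR]$ is the random coding exponent, and the
sphere-packing exponent $\Esp$ is the supremum of the same expression over
$s\ge0$. Above the critical rate all five quantities coincide.

Below the critical rate neither optimal exponent is known in general. Renes points
out that the low-rate problem for linear extractors inherits the combinatorial
character of the low-rate coding problem. This raises two questions. Do $\Ec$ and
$\Epa$ remain equal, or at least comparable? And could a better analysis of
privacy amplification carry the duality argument all the way to the reliability
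function?

In this paper I answer both questions in the negative. Theorem~\ref{thm:main}
yields two sequences of symmetric channels, on growing alphabets and with
capacities $C\to\infty$, such that for every fixed $\rho\in(0,1)$ the exponents at
rate $\rho C$, divided by $C$, have the following limits.
\begin{center}
\begin{tabular}{l|ccccc}
 & $\Er$ & $\Elin$ & $\Epa$ & $\Ec$ & $\Esp$\\ \hline
first sequence & $1-\rho$ & $1-\rho$ & $1-\rho$ & $\infty$ & $\infty$\\
second sequence & $1-\rho$ & $1-\rho$ & $\infty$ & $1-\rho$ & $\infty$
\end{tabular}
\end{center}
On this scale the two tasks occupy opposite ends of the range allowed by
\eqref{eq:known}, in either order. The eavesdropper is classical in both cases.

Other recent work on these exponents includes the independent proof of the random
coding bound by Li and Yang~\cite{liyang} and the removal of dimension-dependent
prefactors for coding~\cite{chengliu} and for privacy amplification~\cite{cghhl}.
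These results leave \eqref{eq:known} unchanged. Exponents for other security
criteria have been studied for random binning~\cite{lqz} and for universal hash
families~\cite{regulacheng}, whereas a converse for $\Epa$ has to cover extractors
tailored to the source. Li, Yao, and Hayashi~\cite{lyh} show by examples that
neither bound on the security exponent is tight in general at low rates.

It is also known that nonlinear schemes can outperform linear ones within each
task. For extraction this happens with biased sources~\cite{elias} and resilient
functions~\cite{stinson}, and for zero-error coding on Cayley graphs it was shown
by Guruswami and Riazanov~\cite{gr}. Separating the two tasks requires in addition
a converse against all nonlinear schemes for the dual task. The closest precedents
I know are the counterexamples to Fuglede's conjecture~\cite{tao,km}. For noise
uniform on a set, a one-letter zero-error code at capacity is a spectrum of that
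set, and a one-letter perfect extractor at capacity comes from a tiling by it.
Those counterexamples show that either object can exist without the other. The
results below concern rates and exponents, and so must allow all blocklengths.

Section~\ref{sec:setup} defines the channels and exponents, and
Section~\ref{sec:main} reduces the main theorem to two constructions. These are
given in Sections~\ref{sec:codes} and~\ref{sec:extractors}.
Section~\ref{sec:zero} treats zero error.

\section{Mathematical setup}\label{sec:setup}
\subsection{Channels and dual sources}
Logarithms are to base two. Let $G=\F_q^m$ with $q$ prime, and put
$\omega=e^{2\pi i/q}$. All constructions before Section~\ref{sec:zero} have $q=2$.
A \emph{noise model} is a pair $(J,N)$, where the label $J$ has a distribution $Q$
on a finite set and, given $J=j$, the noise $N\in G$ has distribution $P_j$. It
defines the symmetric CQ channel
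\begin{equation}\label{eq:channel}
z\mapsto\sum_j Q(j)\ketbra{j}\otimes\ketbra{\psi_{j,z}}\,,\qquad
\ket{\psi_{j,z}}=\sum_{t\in G}\sqrt{P_j(t)}\,\omega^{z\cdot t}\ket t\,.
\end{equation}
The overlaps are Fourier coefficients of the noise:
$\braket{\psi_{j,z}|\psi_{j,z+u}}=\Ex[\omega^{u\cdot N}\mid J=j]$.

To form the dual source as in \cite[Section 4]{renes24}, prepare
$|G|^{-1/2}\sum_z\ket z_A\ket z_{A'}\ket{\varphi(z)}$, where $\ket{\varphi(z)}$
purifies the channel output, and measure $A$ in the Fourier basis
$\ket{\widetilde x}$. The outcome $x$ is uniform and leaves the state
$\sum_{j,t}\sqrt{Q(j)P_j(t)}\,\ket{j,t}\ket j\ket{\widetilde{t-x}}$. The first
factor is the channel output and the eavesdropper holds the other two. The dual
source is therefore classical:
\begin{equation}\label{eq:source}
X\text{ is uniform on }G\,,\qquad\text{the eavesdropper holds }(J,Y)
\text{ with }Y=X-N\,.
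\end{equation}
Note that $Y$ is uniform and independent of $(J,N)$. The capacity of the channel
is $C=H(N|J)=H(X|JY)$, and its auxiliary function is
$E_0(s)=-\log\sum_{j,t}Q(j)P_j(t)^{1+s}$. We have $\Er(R)\le(C-R)_+$, where
$x_+=\max(x,0)$. In the other direction, if $P_j(t)\le2^{-h_0}$ for all $j,t$,
then
\begin{equation}\label{eq:atoms}
C\ge h_0\,,\qquad \Er(R)\ge(h_0-R)_+\,,\qquad \Esp(R)=\infty\ \text{ for }R<h_0\,.
\end{equation}

\subsection{Exponents}
An extractor is any function $f:G^n\to\{1,\dots,M\}$. Write $p_k$ for the
probability that $f(X^n)=k$ given the eavesdropper's data. The insecurity used in
the duality of \cite{renes18,renes24} is one minus the squared fidelity to thenearest ideal state. For classical side information this is
\begin{equation}
\Delta(f)=1-\Ex\Big(\sum_k\sqrt{p_k/M}\Big)^2\,.
\end{equation}
We work with the equivalent quantity $h(f)=\Ex\sum_k(\sqrt{p_k}-M^{-1/2})^2$.
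Since $1-F\le1-F^2\le2(1-F)$ for $F\in[0,1]$,
\begin{equation}\label{eq:hellinger}
\tfrac12h(f)\le\Delta(f)\le h(f)\le M\,\Ex\sum_k(p_k-1/M)^2\,.
\end{equation}
The function $p\mapsto(\sqrt p-M^{-1/2})^2$ is convex, so $h$ cannot increase when
the eavesdropper discards data. This function is also at least $p/4$ whenever
$p\ge4/M$.

Define $\Epa(R)=\limsup_n-\frac1n\log\inf_f\Delta(f)$, where the infimum is over
all extractors with $M\ge2^{nR}$. A public random seed merely averages $\Delta$,
so allowing one changes nothing. Define $\Ec(R)$ likewise from the least average
error probability of codes with at least $2^{nR}$ messages, decoded by an
arbitrary POVM. A linear code with generator matrix $\mathsf G$ has optimal error
probability $\Delta(x\mapsto\mathsf Gx)$~\cite{renes18,renes24}. Restricting
either task to $\F_q$-linear schemes thus gives the same exponent $\Elin(R)$.

\subsection{Fourier analysis}
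For $g:\F_2^m\to\mathbb R$ let $\hat g(u)=\Ex_x\,g(x)(-1)^{u\cdot x}$. Norms of
functions refer to the uniform probability measure, and $|u|$ is the Hamming
weight. We use the Bonami--Beckner inequality \cite[Chapters 9--10]{odonnell}:
\begin{equation}\label{eq:bonami}
\sum_u(p-1)^{|u|}\hat g(u)^2\le\|g\|_p^2\qquad(1\le p\le2)\,.
\end{equation}
The choice $p=4/3$ and H\"older's inequality give
\begin{equation}\label{eq:leveltwo}
\sum_{|u|\le2}\hat g(u)^2\le9\|g\|_{4/3}^2\le9\|g\|_1\|g\|_2\,.
\end{equation}

\section{Main result: Separation of the two exponents}\label{sec:main}
\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,\frac12)$ there is a $c>0$ such that each of the
following statements holds for noise models of arbitrarily large capacity $C$.
\begin{enumerate}
\item[(i)] $\Epa(R)\le\Er(R)+\varepsilon C$ for all $R\ge\varepsilon C$, and
$\Ec(R)\ge2^{cC}$ for all $0<R\le(1-\varepsilon)C$.
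\item[(ii)] $\Ec(R)\le\Er(R)+\varepsilon C$ for all $R\ge\varepsilon C$, and
$\Epa(R)\ge2^{cC}$ for all $0<R\le(1-\varepsilon)C$.
\end{enumerate}
The channels in (ii) have pure outputs. In both cases
$(C-3-R)_+\le\Er(R)\le(C-R)_+$, and $\Esp(R)=\infty$ for $R<C-3$.
\end{theorem}

\begin{proof}
Each part comes from a construction with a free parameter $\lambda$. Increasing
$\lambda$ weakens the converse for one task linearly and improves the achievable
exponent for the other exponentially.

\begin{lemma}\label{lem:codes}
For every integer $a\ge2$ and every $\lambda\ge0$ there is a noise model on
$\F_2^{2^a}$ with $P_j(t)\le2^{1-a}$ and $C\le a+2$, such that
\begin{align}
\Ec(R)&\ge\big(1-\tfrac{R+1}a\big)2^{\lambda/2}-1 &&\text{for }0<R<a-1\,,
\label{eq:codeach}\\
\Epa(R)&\le\Er(R)+\lambda+25&&\text{for }R>\lambda+1\,.\label{eq:paconv}
\end{align}
\end{lemma}

Take $\lambda=\varepsilon a/2$ and $a$ large. Since $C\ge a-1$ by
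\eqref{eq:atoms}, we have $\lambda+25\le\varepsilon C$, and \eqref{eq:paconv}
gives the first claim of (i). For $R\le(1-\varepsilon)C$ the factor $1-(R+1)/a$ is
at least $\varepsilon/2$. So \eqref{eq:codeach} gives the second claim for any
fixed $c<\varepsilon/4$.

\begin{lemma}\label{lem:extractors}
For every $\varepsilon'>0$ there is an integer $\kappa\ge1$ with the following
property. For all sufficiently large $m$ and every $\lambda\ge0$, there are an
integer $1\le r\le\varepsilon'm$ and a noise model on $\F_2^{m+r}$, with trivial
label and $P(t)\le2^{1-m-r}$, such that
\begin{align}
\Epa(R)&\ge2\big(1-\tfrac{R+1}m\big)2^{\lambda/\kappa}-m&&\text{for }0<R<m-1\,,
\label{eq:paach}\\
\Ec(R)&\le\Er(R)+r+2\lambda+\log m+15&&\text{for }R>r+\lambda\,.
\label{eq:codeconv}
\end{align}
\end{lemma}

Take $\varepsilon'=\varepsilon/4$, $\lambda=\varepsilon m/4$, and $m$ large. Now
$m\le C\le m+r$, so $r+2\lambda+\log m+15\le\varepsilon C$, which gives the first
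claim of (ii). If $R\le(1-\varepsilon)C$ then $R\le(1-3\varepsilon/4)m$, and
$1-(R+1)/m\ge\varepsilon/2$. The second claim follows with
$c=\varepsilon/(8\kappa)$. The statements about $\Er$ and $\Esp$ follow from
\eqref{eq:atoms}, because $h_0\ge C-3$ in both constructions.
\end{proof}

By \eqref{eq:known}, both families satisfy
$\Er(R)\le\Elin(R)\le\Er(R)+\varepsilon C$ for $R\ge\varepsilon C$. Letting
$\varepsilon\to0$ while $C$ grows sufficiently fast gives the table in the
introduction.

\section{Codes that outperform all extractors}\label{sec:codes}
This section proves Lemma~\ref{lem:codes}. The channel will almost always
distinguish the unit vectors of $\F_2^{2^a}$ perfectly, which makes them a good
nonlinear input alphabet. Dually, the eavesdropper almost never learns anything
about a parity of two bits. An extractor cannot make much use of this, because
\eqref{eq:leveltwo} keeps the spectra of its preimages away from such short
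parities.

\subsection{The noise model and the code}
Put $b=2^a$, $\Lambda=2^\lambda$, and $\eta=2^{-\sqrt\Lambda}$. Index the
coordinates of $G=\F_2^b$ by $l\in\F_2^a$. For $\alpha\in\F_2^a$ let
$t_\alpha=(\alpha\cdot l)_l\in G$. The label consists of three vectors
$d_1,d_2,d_3\in G$ and of signs $(\xi_\alpha)_{\alpha\in\F_2^a}$. The signs are
uniform and independent of each other and of the vectors. The vectors are drawn as
follows.
\begin{itemize}
\item With probability $1-\eta$ they have disjoint supports. Each coordinate is
independently placed in the support of $d_1$, of $d_2$, of $d_3$, or of none of
them, with probability $1/4$ each.
\item With probability $\eta$ they are independent and uniform on $G$.
\end{itemize}
Given the label, draw $(\alpha,v)\in\F_2^a\times\F_2^3$ and define the noise by
\begin{equation}\label{eq:noiseone}
\Pr(\alpha,v)=\frac{1+\xi_\alpha(-1)^{|v|}}{8b}\,,\qquad
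N=t_\alpha+v_1d_1+v_2d_2+v_3d_3\,.
\end{equation}
Only $4b$ pairs $(\alpha,v)$ can occur, so $C\le a+2$. For each of the eight
values of $v$, at most one $\alpha$ produces a given $t$. Hence $P_j(t)\le2/b$.

Suppose that the supports are disjoint and $l\ne l'$. The bit $N_l+N_{l'}$ is the
sum of the uniform bit $\alpha\cdot(l+l')$ and a function of at most two
components of $v$. Under \eqref{eq:noiseone}, any two components of $v$ are
jointly independent of $\alpha$. Thus $N_l+N_{l'}$ is uniform, and the $b$ states
$\psi_{j,e_l}$ belonging to the unit vectors $e_l$ are orthonormal.

On the inputs $e_l$ the receiver can therefore implement a $b$-ary erasure channel
with erasure probability at most $\eta$. Let $\gamma=1-(R+1)/a$. A Hamming ball of
radius $\gamma n$ has at most $2^nb^{\gamma n}$ points. Greedy selection therefore
gives a code with at least $2^{nR}$ words and minimum distance greater than
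$\gamma n$. Decoding fails only if more than $\gamma n$ letters are erased, which
has probability at most $2^n\eta^{\gamma n}$. This proves \eqref{eq:codeach}.

For the converse we need the probabilities
$\vartheta(u)=\Pr[u\cdot d_1=u\cdot d_2=u\cdot d_3=1]$ for $u\ne0$. In the uniform
case the probability is $1/8$. In the disjoint case, expanding
$\prod_{\iota=1}^3\frac12(1-(-1)^{u\cdot d_\iota})$ shows that it is
$\frac18\big(1-3\cdot2^{-|u|}-(-2)^{-|u|}\big)$, which is at least $3/32$ when
$|u|\ge3$. Consequently
\begin{equation}\label{eq:theta}
\vartheta(u)\ge\tfrac1{16}\quad\text{if }|u|\ge3\,,\qquad
\vartheta(u)\ge\tfrac\eta{16}\quad\text{if }|u|\in\{1,2\}\,.
\end{equation}

\subsection{The spectrum of an arbitrary extractor}
Fix $f:G^n\to\{1,\dots,M\}$ and let $F_k$ be the indicator function of
$f^{-1}(k)$. By Parseval's identity, $\nu(u)=\sum_k\hat F_k(u)^2$ is a probability
distribution on $G^n$. Call a letter $u_i$ of $u=(u_1,\dots,u_n)$ \emph{short} if
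$|u_i|\in\{1,2\}$.

\begin{lemma}\label{lem:spectrum}
There is a set $I\subseteq\{1,\dots,n\}$ such that the vectors $u$ with
$\{i:u_i\ne0\}=I$ and with at most $18n/\sqrt\Lambda$ short letters have total
$\nu$-mass at least $\frac12(2\Lambda)^{-n}$.
\end{lemma}
\begin{proof}
For a set $D$ of positions, let $\Ex_D$ denote the average over the letters in
$D$, and put
\[
Z(D)=\nu(u_i=0\text{ for all }i\in D)=\sum_k\|\Ex_DF_k\|_2^2\,.
\]
Choose $D$ to maximize $\Lambda^{|D|}Z(D)$. This is a spectral version of the
usual density-restoring selection, as in~\cite{glmwz}. Comparison with the empty
set gives $Z(D)\ge\Lambda^{-n}$. Maximality also gives
$Z(D\cup\{i\})\le Z(D)/\Lambda$ for $i\notin D$.

Fix $i\notin D$ and apply \eqref{eq:leveltwo} to $\Ex_DF_k$ as a function of its
$i$th letter. This function is nonnegative, so its $1$-norm is its mean. Now
average over the other letters, sum over $k$, and use the Cauchy--Schwarz
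inequality. The result is
\[
\nu\big(u_D=0,\ |u_i|\le2\big)\le9\sqrt{Z(D\cup\{i\})\,Z(D)}
\le9Z(D)/\sqrt\Lambda\,.
\]
Conditioned on $u_D=0$, the expected number of short letters is thus at most
$9n/\sqrt\Lambda$. By Markov's inequality, the vectors with at most twice this
many have mass at least $\frac12\Lambda^{-n}$. One of the $2^n$ possible sets $I$
carries at least a fraction $2^{-n}$ of that mass.
\end{proof}

\subsection{From the spectrum to the insecurity}
Let $R>\lambda+1$ and $M\ge2^{nR}$, and take $I$ from Lemma~\ref{lem:spectrum}. We
show that for all large $n$, uniformly in $f$,
\begin{equation}\label{eq:finiten}
h(f)\ge\tfrac1{18}\min(1,Mb^{-n})\,2^{-n(\lambda+24)}\,.
\end{equation}
This gives $\Epa(R)\le(a-R)_++\lambda+24$, and then \eqref{eq:paconv} follows from
\eqref{eq:atoms}. Let the eavesdropper discard the data at positions outside $I$.
From now on $p_k$ is conditioned only on what remains.

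If $I$ is empty, then $p_k=\Pr[f(X^n)=k]$. Treating the terms with $p_k\le4/M$
separately, we find
\[
\tfrac12(2\Lambda)^{-n}\le\nu(0)=\sum_kp_k^2\le4/M+4h(f)\,.
\]
Since $R>\lambda+1$, this gives $h(f)\ge\frac1{16}(2\Lambda)^{-n}$ for large $n$,
which implies \eqref{eq:finiten}.

Suppose now that $n'=|I|\ge1$. Let $g_k:G^I\to[0,1]$ be the average of $F_k$ over
the letters outside $I$. For $\boldsymbol\alpha=(\alpha_i)_{i\in I}$ and
$\mathbf v=(v_i)_{i\in I}\in(\F_2^3)^I$, write $N(\boldsymbol\alpha,\mathbf v)$
for the noise string defined by \eqref{eq:noiseone}. Then
\[
p_k=(8b)^{-n'}\sum_{\boldsymbol\alpha,\mathbf v}
g_k\big(Y+N(\boldsymbol\alpha,\mathbf v)\big)
\prod_{i\in I}\big(1+\xi_{i,\alpha_i}(-1)^{|v_i|}\big)\,.
\]
Fix $Y$ and all the vectors $d$, and regard $p_k$ as a polynomial in the signs.
Its mean $\bar p_k$ is obtained by replacing the product by $1$. In particular
$p_k\le2^{n'}\bar p_k$. The coefficient of the monomial
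$\prod_{i\in I}\xi_{i,\alpha_i}$ is
\[
c_{k,\boldsymbol\alpha}=(8b)^{-n'}\sum_{\mathbf v}(-1)^{|\mathbf v|}
g_k\big(Y+N(\boldsymbol\alpha,\mathbf v)\big)\,.
\]
Put $V_k=\sum_{\boldsymbol\alpha}c_{k,\boldsymbol\alpha}^2$ and
$h_k=\Ex_\xi(\sqrt{p_k}-M^{-1/2})^2$. We compare them in two cases.

If $\bar p_k\le4/M$, then $(\sqrt{p_k}+M^{-1/2})^2\le9\cdot2^{n'}/M$. Distinct
monomials are orthonormal and those in $V_k$ are nonconstant, so
\[
V_k\le\Ex_\xi(p_k-1/M)^2\le9\cdot2^{n'}h_k/M\,.
\]
If $\bar p_k>4/M$, convexity gives $h_k\ge\bar p_k/4$. Because $0\le g_k\le1$, we
have $|c_{k,\boldsymbol\alpha}|\le b^{-n'}$ and
$\sum_{\boldsymbol\alpha}|c_{k,\boldsymbol\alpha}|\le\bar p_k$. Hence
$V_k\le4b^{-n'}h_k$. Summing over $k$ and averaging over $Y$ and $d$, the two
cases together give
\begin{equation}\label{eq:upperV}
b^{n'}\,\Ex\sum_kV_k\le9\cdot2^n\max(1,b^n/M)\,h(f)\,.
\end{equation}

The left side can be computed exactly. The operator taking $g$ to
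$\frac18\sum_v(-1)^{|v|}g(\,\cdot+v_1d_1+v_2d_2+v_3d_3)$ keeps the Fourier
coefficient at $u$ if $u\cdot d_1=u\cdot d_2=u\cdot d_3=1$, and removes it
otherwise. Up to the factor $b^{-n'}$, the coefficient $c_{k,\boldsymbol\alpha}$
is obtained by applying this operator to each letter of $g_k$ and evaluating at a
uniformly random point. There are $b^{n'}$ values of $\boldsymbol\alpha$, so
Parseval's identity yields
\begin{equation}\label{eq:lowerV}
b^{n'}\,\Ex\sum_kV_k
=\sum_{u:\,\{i:u_i\ne0\}=I}\nu(u)\prod_{i\in I}\vartheta(u_i)
\ge\tfrac12(2\Lambda)^{-n}\,16^{-n}\,\eta^{18n/\sqrt\Lambda}
=\tfrac12\,2^{-n(\lambda+23)}\,.
\end{equation}
The inequality uses \eqref{eq:theta} and Lemma~\ref{lem:spectrum}. Combining
\eqref{eq:upperV} with \eqref{eq:lowerV} proves \eqref{eq:finiten}, and with it
Lemma~\ref{lem:codes}.

\section{Extractors that outperform all codes}\label{sec:extractors}
This section proves Lemma~\ref{lem:extractors}. The extractor uses a few perfectly
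secret bits to mask a much longer string, as in entropically secure
encryption~\cite{russellwang,dodissmith}. We need a mask that makes a large family
of parities exactly uniform. The following lemma provides one, and is proven in
Appendix~\ref{sec:mask}.

\begin{lemma}\label{lem:mask}
For every $\varepsilon'>0$ there is an integer $\kappa\ge1$ such that, for all
sufficiently large $m$, there are $1\le r\le\varepsilon'm$ and a map
$g:\F_2^r\to\F_2^m$ with the following property. Let
\[
S=\big\{u\in\F_2^m:\ \Ex_x(-1)^{u\cdot g(x)}=0\big\}\,.
\]
Then any two subsets $A,B\subseteq\F_2^m$ of size $\kappa$ contain $z\in A$ and
$z'\in B$ with $z+z'\in S$.
\end{lemma}

We use it through the counting argument of K\H{o}v\'ari, S\'os, and
Tur\'an~\cite{kst}. Put $\Lambda=2^\lambda$. Let $z,z',z_1,\dots,z_\kappa$ be
independent samples from a distribution on $\F_2^m$ whose probabilities are all at
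most $1/\Lambda$. If the $z_i$ are distinct, fewer than $\kappa$ values of $z$
satisfy $z+z_i\notin S$ for all $i$. Jensen's inequality therefore gives
\[
\Pr[z+z'\notin S]^\kappa\le\Pr[z+z_i\notin S\text{ for all }i]
\le\Big(\tbinom\kappa2+\kappa-1\Big)\Big/\Lambda\le\kappa^2/\Lambda\,.
\]
As $\kappa^{2/\kappa}\le3$, it follows that
\begin{equation}\label{eq:kst}
\Pr[z+z'\notin S]\le\beta\,,\qquad\text{where }\beta=3\Lambda^{-1/\kappa}\,.
\end{equation}

\subsection{The noise model and the extractor}
Put $\tau=2^{-\Lambda^{1/\kappa}}$ and $\delta=(2m2^m)^{-1/2}$. For $u\ne0$ let
$c_u=1$ if $u\in S$, and $c_u=\tau$ otherwise. There are signs $\xi_u$ for which
\begin{equation}\label{eq:noisetwo}
P'(t)=2^{-m}\Big(1+\delta\sum_{u\ne0}\xi_uc_u(-1)^{u\cdot t}\Big)
\end{equation}
lies in $[0,2^{1-m}]$ for every $t\in\F_2^m$. Indeed, for random signs Hoeffding's
inequality bounds the probability of failure at each $t$ by $2e^{-m}$, and
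$2^{m+1}e^{-m}<1$ for $m\ge3$. Fix such signs. The noise on
$G=\F_2^m\times\F_2^r$ is $N=(N',N'')$, where $N'\sim P'$ and $N''$ is independent
and uniform. Thus $P(t)\le2^{1-m-r}$.

The extractor first replaces each letter $X=(X',X'')$ by $K=X'+g(X'')$. Given $Y$,
the part $X''$ is uniform and independent of $X'=Y'+N'$. So for every $u\ne0$,
\begin{equation}\label{eq:bias}
\big|\Ex[(-1)^{u\cdot K}\mid Y]\big|
=\delta c_u\big|\Ex_x(-1)^{u\cdot g(x)}\big|\le\tau\,.
\end{equation}

Let $\gamma=1-(R+1)/m$. At most $2^n2^{m\gamma n}=2^{n(m-R)}$ elements of
$(\F_2^m)^n$ have $\gamma n$ or fewer nonzero letters. By choosing basis vectors
greedily, we obtain a subspace $L$ of dimension $\lceil nR\rceil$ in which every
nonzero element has more than $\gamma n$ nonzero letters. The extractor outputs
the inner products of $K^n=(K_1,\dots,K_n)$ with a basis of $L$. The $K_i$ are
independent given $Y^n$. Hence \eqref{eq:hellinger}, Parseval's identity, and
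\eqref{eq:bias} give
\[
\Delta(f)\le\Ex\sum_{u\in L\setminus\{0\}}
\big(\Ex[(-1)^{u\cdot K^n}\mid Y^n]\big)^2\le2^{mn}\tau^{2\gamma n}\,.
\]
This proves \eqref{eq:paach}.

\subsection{A converse for arbitrary codes}
Write $\psi_z$ for the product output state of $z\in G^n$. We first bound the
decoding error from below by the overlaps of these states.

\begin{lemma}\label{lem:gram}
Let $B\subseteq G^n$, and let $e_z$ be the probability that a given decoder fails
to output $z$ on the input $z\in B$. Then
\[
\sum_{z\ne z'\in B}|\braket{\psi_z|\psi_{z'}}|^2\le4\cdot2^n\sum_{z\in B}e_z\,.
\]
\end{lemma}
\begin{proof}
After a Naimark dilation the decoder is given by mutually orthogonal projectors
$\Pi_z$. Let $\Psi$ and $\Phi$ be the matrices with columns $\psi_z$ and
$\Pi_z\psi_z$, for $z\in B$. Then $\Phi^*\Phi$ is diagonal, $\|\Phi\|\le1$, and
$\|\Psi-\Phi\|_{\mathrm{HS}}^2=\sum_ze_z$. Moreover
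\[
\Psi\Psi^*\le\sum_{z\in G^n}\ketbra{\psi_z}
=\Big(|G|\sum_tP(t)\ketbra t\Big)^{\otimes n}\,,
\]
so $\|\Psi\|^2\le2^n$. The off-diagonal entries of $\Psi^*\Psi$ are those of
$\Psi^*\Psi-\Phi^*\Phi=\Psi^*(\Psi-\Phi)+(\Psi-\Phi)^*\Phi$. The Hilbert--Schmidt
norm of this matrix is at most $(2^{n/2}+1)\|\Psi-\Phi\|_{\mathrm{HS}}$.
\end{proof}

Consider any code with $M\ge2^{nR}$ messages, where $R>r+\lambda$. If it has fewer
than $M/2$ distinct codewords, its error probability is at least $1/2$. Otherwise
there is a set $B_0$ of at least $\frac12M2^{-rn}$ distinct codewords which agree
in the $\F_2^r$ part of every letter. We identify these with their parts in
$(\F_2^m)^n$.

Choose a set $D$ of positions, and values at those positions, so as to maximize
$\Lambda^{|D|}|B|$, where $B\subseteq B_0$ consists of the words taking those
values. Then
\[
|B|\ge\tfrac12M2^{-n(r+\lambda)}\,,
\]
which is at least $4$ for large $n$. By maximality, each letter outside $D$ of a
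uniformly random word of $B$ takes every value with probability at most
$1/\Lambda$.

Draw $z,z'\in B$ independently and uniformly. They agree on $D$, and
\eqref{eq:kst} applies at every other position. So the expected number of
positions with $z_i+z_i'\notin S\cup\{0\}$ is at most $\beta n$. By Markov's
inequality and $|B|\ge4$, with probability at least $1/4$ the two words are
distinct and have at most $2\beta n$ such positions. By \eqref{eq:noisetwo}, each
letter contributes a factor $1$, $\delta$, or $\delta\tau$ to
$|\braket{\psi_z|\psi_{z'}}|$, and the last value occurs only at those positions.
For these pairs
\[
|\braket{\psi_z|\psi_{z'}}|^2\ge\delta^{2n}\tau^{4\beta n}=\delta^{2n}2^{-12n}\,.
\]
Lemma~\ref{lem:gram} now shows that the average error probability of the code is
at least
\[
\frac1M\sum_{z\in B}e_z\ge\frac{|B|^2\delta^{2n}2^{-13n}}{16M}
\ge\frac M{64}\,2^{-n(m+2r+2\lambda+\log m+14)}\,.
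\]
In either case we obtain $\Ec(R)\le(m+r-R)_++r+2\lambda+\log m+14$. Together with
\eqref{eq:atoms} this gives \eqref{eq:codeconv}, and Lemma~\ref{lem:extractors} is
proven.

\section{Separations at zero error}\label{sec:zero}
The converses above rely on $\eta$ and $\tau$ being positive. Exact security and
exact decoding can be separated by algebraic arguments instead. Let
$R^0_{\mathrm c}$ be the zero-error capacity of the channel, and let
$R^0_{\mathrm{pa}}$ be the supremum of $\frac1n\log M$ over all $n$ and all
extractors with $\Delta(f)=0$. Throughout this section the label is trivial and
$T=\{u:\Ex\,\omega^{u\cdot N}\ne0\}$. Every set $T=-T$ containing $0$ arises in
this way, from
$P(t)=|G|^{-1}\big(1+|G|^{-1}\sum_{u\in T\setminus\{0\}}\omega^{u\cdot t}\big)$.

A code has zero error if and only if no two of its words differ by an element of
$T^n$. For extractors, take Fourier transforms of $p_k=\Ex_N F_k(Y+N)$ as a
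function of $Y$. This shows that $\Delta(f)=0$ if and only if every preimage
$A=f^{-1}(k)$ satisfies
\begin{equation}\label{eq:perfect}
|A|=|G|^n/M\qquad\text{and}\qquad
\sum_{x\in A}\omega^{u\cdot x}=0\quad\text{for all }u\in T^n\setminus\{0\}\,.
\end{equation}

\begin{theorem}\label{thm:zero}
(i) If $G=\F_q$ with $q$ prime, then
$R^0_{\mathrm{pa}}\le\frac{q-|T|}{q-1}\log q$. In particular, as $q\to\infty$
there are noise models with $R^0_{\mathrm c}\ge\log q-2\log\log q$ and
$R^0_{\mathrm{pa}}\to0$.

(ii) If $G=\F_2^m$, with $m\ge4$ a power of two, and $T=\{u:|u|\in\{0,m/2\}\}$,
then $R^0_{\mathrm{pa}}\ge m-\log m$ and $R^0_{\mathrm c}\le0.82m+1$.
\end{theorem}

For linear schemes, the inequality in (i) is the bound of Guruswami and
Riazanov~\cite{gr}. They showed that nonlinear codes can exceed the linear
capacity. Part (i) says that their bound nevertheless holds for all nonlinear
extractors. The upper bound in (ii) is a standard rank
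argument~\cite{haemers,fw,clp}, used for closely related graphs in~\cite{bbg}.

\begin{proof}
(i) For $x\in\{0,\dots,q-1\}$ put
\[
\phi(x)=\sum_{u\in T}
\frac{\omega^{ux}}{\prod_{v\in T\setminus\{u\}}(\omega^u-\omega^v)}\,.
\]
By Lagrange interpolation, $\phi(x)$ is the coefficient of $y^{|T|-1}$ in the
remainder of $y^x$ modulo the monic polynomial $\prod_{u\in T}(y-\omega^u)$. It
therefore lies in $\mathbb Z[\omega]$. If $A$ satisfies \eqref{eq:perfect}, only
the constant Fourier term survives summation over $A$:
\[
\sum_{x\in A}\prod_{i=1}^n\phi(x_i)
=|A|\prod_{v\in T\setminus\{0\}}(1-\omega^v)^{-n}\,.
\]
The left side is an algebraic integer, and each $1-\omega^v$ has norm $q$ in
$\mathbb Q(\omega)$. Thus $|A|^{q-1}q^{-n(|T|-1)}$ is a positive integer, and in
particular is at least $1$. With $|A|=q^n/M$ this is the claimed bound.

For the example, let $k=\lfloor q/\log^2q\rfloor$ and let $T$ be the complement of
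$\{\pm1,\dots,\pm k\}$. The inputs $0,\dots,k$ form a zero-error code, whereas
$R^0_{\mathrm{pa}}\le\frac{2k}{q-1}\log q\to0$.

(ii) Index the coordinates by $l\in\F_2^{\log m}$, and let
$\mathsf Hx=\sum_lx_l\,l$ be the Hamming syndrome. The map
$f(x)=x+e_{\mathsf Hx}$ takes $G$ onto $\ker\mathsf H$, which has $2^m/m$
elements. The preimage of $y$ consists of the $m$ points $y+e_l$. Its character
sum is $(-1)^{u\cdot y}(m-2|u|)$, which vanishes when $|u|=m/2$. So
\eqref{eq:perfect} holds with $n=1$.

For the upper bound consider $\phi(u)=(1+u_0)\sum_{j<m/2}\binom{|u|}j\bmod2$,
where $u_0$ is the coordinate indexed by $0$. This is a polynomial over $\F_2$ of
degree at most $m/2$, and $\phi(0)=1$. For $u\ne0$ the sum is congruent to
$\binom{|u|-1}{m/2-1}$, which by Lucas' theorem is odd only if $m/2$ divides
$|u|$. The first factor excludes $|u|=m$. Hence $\phi$ vanishes outside $T$.

Every monomial of $\phi(z+z')$ has degree at most $m/4$ in $z$ or in $z'$. The
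matrix $(\phi(z+z'))_{z,z'}$ therefore has rank at most
$2\sum_{j\le m/4}\binom mj\le2^{0.82m+1}$ over $\F_2$. The restriction of its
$n$th tensor power to a zero-error code is an identity matrix, which bounds the
size of the code.
\end{proof}

\section{Discussion}
Above the critical rate, linear maps attain the optimal exponent for a symmetric
channel and for its dual source, so the duality of \cite{renes18,renes24} relates
the two optimal exponents. Theorem~\ref{thm:main} shows that this relation does
not extend to lower rates. For the first family, no improvement of Hayashi's
bound, with any choice of extractor, comes near the reliability function. For the
second, a privacy amplification bound for nonlinear extractors cannot be converted
into a coding bound of comparable strength. The low-rate exponents thus need
separate converse arguments: an upper bound valid for both tasks is at least
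$2^{cC}$ on these examples.

The converses are tight only up to the additive term $\varepsilon C$, and the
alphabets are large. Their size is doubly exponential in $C$ in the first family
and exponential in the second. I do not know whether $\Ec$ and $\Epa$ can differ
for a binary-input symmetric channel. It also remains open whether the exponents
$2^{cC}$ in Theorem~\ref{thm:main} can be made infinite while the converses are
kept.

\appendix
\section{Construction of the mask}\label{sec:mask}
The proof of Lemma~\ref{lem:mask} adapts the random tensor product construction of
nearly orthogonal vectors due to Alon and Szegedy~\cite{alonszegedy}; see
also~\cite{balla} for a bipartite version. The additional requirement here is that
the vectors depend linearly on a point of $\F_2^m$. The starting point is a weak
form of the Frankl--R\"odl theorem~\cite{fr}, for which we include a proof.

\begin{lemma}\label{lem:fr}
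Fix an integer $\theta\ge4$, and let $\ell$ be a sufficiently large power of two.
Let $V\subset\F_2^\ell$ be the subspace of even-weight vectors. Suppose that
$A,B\subseteq V$ and that $|x+y|\ne\ell/2$ for all $x\in A$ and $y\in B$. Then
$|A||B|/|V|^2\le\ell^{-\theta}$.
\end{lemma}
\begin{proof}
Suppose instead that $|A||B|/|V|^2>\ell^{-\theta}$. Let $\phi$ and $\chi$ be the
indicator functions of $A$ and $B$ on $\F_2^\ell$, rescaled to have mean one. Then
$\|\phi\|_p\|\chi\|_p\le(4\ell^\theta)^{1-1/p}$ for $p\ge1$.

Let $k_w$ be the mean of $(-1)^{u\cdot v}$ over all $u$ of weight $\ell/2$, where
$|v|=w$. By symmetry, $k_w$ is the coefficient of $y^w$ in $(1-y^2)^{\ell/2}$
divided by $\binom\ell w$. So $k_w=0$ for odd $w$, and
\[
|k_{2j}|=\binom{\ell/2}j\Big/\binom\ell{2j}\le1\Big/\binom{\ell/2}j\,.
\]
The hypothesis says that $\sum_vk_{|v|}\hat\phi(v)\hat\chi(v)=0$. Since $A$ and
$B$ lie in $V$ and $\ell/2$ is even, complementing $v$ leaves each term unchanged.
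The term $v=0$ equals $1$. It follows that
\begin{equation}\label{eq:frsum}
1\le\sum_{1\le|v|\le\ell/2}\big|k_{|v|}\hat\phi(v)\hat\chi(v)\big|\,.
\end{equation}

By Cauchy--Schwarz and Parseval, the terms with $|v|\ge2\theta$ contribute at most
$2\ell^{\theta/2}/\binom{\ell/2}\theta=O(\ell^{-\theta/2})$. The remaining terms
have $|k_{|v|}|\le2/\ell$. For them we use Cauchy--Schwarz and \eqref{eq:bonami}
with $1-1/p=1/(2\theta)$. Their contribution is at most
\[
\frac2\ell\,(2\theta)^{2\theta}(4\ell^\theta)^{1/(2\theta)}=O(\ell^{-1/2})\,.
\]
For large $\ell$ this contradicts \eqref{eq:frsum}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mask}]
Fix an integer $\theta\ge\max(4,8/\varepsilon')$ and an $\ell$ for which
Lemma~\ref{lem:fr} holds. Put $t=\lceil4m/(\theta\log\ell)\rceil$ and
$r=t\log\ell$. Then $r\le\varepsilon'm$ for large $m$. Choose independent,
uniformly random linear maps $L_1,\dots,L_t:\F_2^m\to V$, written as
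$\ell\times m$ matrices. Identify $x\in\F_2^r$ with
$(x_1,\dots,x_t)\in\{1,\dots,\ell\}^t$ and define
$g(x)=\sum_jL_j^{\mathsf T}e_{x_j}$. Then
\[
\Ex_x(-1)^{u\cdot g(x)}=\prod_{j=1}^t\Big(1-\frac{2|L_ju|}\ell\Big)\,.
\]
So $u\in S$ as soon as $|L_ju|=\ell/2$ for one index $j$.

Put $d=2^\ell$. Call a linearly independent tuple
$(z_1,\dots,z_d,z_1',\dots,z_d')$ in $\F_2^m$ \emph{bad} if none of the sums
$z_i+z'_{i'}$ lies in $S$. The images of a fixed independent tuple under $L_j$ are
independent and uniform on $V$. If the tuple is bad, the images of its two halves
form sets $A$ and $B$ to which Lemma~\ref{lem:fr} applies. There are at most
$2^{2|V|}=2^d$ such pairs of sets. For each $j$ this event therefore has
probability at most
\[
2^d\ell^{-\theta d}\le\ell^{-3\theta d/4}\,.
\]
The maps are independent, so the tuple is bad with probability at most
$\ell^{-3\theta dt/4}\le2^{-3md}$. There are at most $2^{2md}$ tuples, and hence
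some choice of the maps has no bad tuple.

Finally take $\kappa=4^d$, which depends only on $\varepsilon'$. The span of fewer
than $2d$ vectors has fewer than $\kappa$ elements. From any two sets of size
$\kappa$ we can thus choose $d$ vectors each, one at a time, so that all $2d$ are
linearly independent. This tuple is not bad, which proves the lemma.
\end{proof}

\end{document}
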